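# LIMITS OF GREEDY PACKING OF T-JOINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona's algorithm packs $T$-joins greedily: it selects a $T$-join, gives it the largest weight compatible with optimality, and repeats. We study how much can be gained by a better selection. Consider any deterministic rule that sees only the edges of positive capacity and the minimum $T$-cuts. For large even $n$ we construct integer capacities at most $n^4$ on $K_n$ that admit an integral optimal packing, but on which the rule produces a denominator of at least $3^{n/6-4}$. We give a polynomial rule of this kind whose denominators are $2^{O(n)}$ for all integer capacities, while the original algorithm, with unfavorable ties, reaches $n^{\Omega(n)}$. We also give dense graphs with $m$ edges where four $T$-joins suffice and every rule uses at least $m-n$.

## 1. Introduction

We prove lower and upper bounds for the greedy method of packing $T$-joins. Let $G=(V,E)$ be a loopless graph with $n$ nodes and $m$ edges, and let $T\subseteq V$ be nonempty and of even size. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. We write $\delta(S)$ for the set of edges leaving $S\subseteq V$, and call it a *$T$-cut* when $|S\cap T|$ is odd. Let $x^U$ be the incidence vector of $U\subseteq E$. For capacities $c\ge0$ the packing problem is

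$$\max\Big\{\sum_U y_U\ :\ \sum_U y_Ux^U\le c,\ \ y\ge 0\Big\},\tag{1}$$

where $U$ ranges over the $T$-joins. By results of Edmonds & Johnson [6] and Fulkerson [7], its value is the minimum capacity $\lambda(c)$ of a $T$-cut.

Barahona [3] solved (1) with a combinatorial algorithm. It selects a $T$-join, assigns to it the largest weight that it can have in an optimal packing, and continues with the remaining capacities. It uses at most $2n-1+m$ $T$-joins. Matsuoka [9] gave a scheme for all ideal clutters that uses at most $m$ members. Vazirani [14] gave a greedy algorithm for the case where $T=V$ and $c(\delta(v))=\lambda(c)$ for every node $v$. We call these instances *regular*. For them, (1) asks for a decomposition of a fractional perfect matching.

For integer capacities, Seymour [12] conjectured that (1) has an optimal solution with denominator $4$. Abdi, Cornuéjols & Palion [2] proved that some power of $2$ suffices. Abdi, Cornuéjols, Guenin & Tunçel [1] observed that a basic optimal solution can have denominator $3$. For regular instances, Vazirani [14, Lemma 15] proved that his algorithm increases denominators by a factor of at most $n^{n/2}$.

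The greedy method leaves much freedom in the selection of the $T$-join, so one may hope that a good rule gives small denominators, or few $T$-joins. Call a deterministic rule *oblivious* if its choice depends only on $G$, on $T$, and on the supports and the families of minimum $T$-cuts of the capacity vectors met so far. Our results, all for integer capacities, are the following.

- Every oblivious rule produces denominators $2^{\Omega(n)}$ on regular instances that have capacities at most $n^4$ and an integral optimal packing. With capacities of $O(n)$ bits, so do the rules that maximize the weight, the bottleneck or the total capacity of the selected $T$-join (Theorem 1).
- On regular instances the denominators are at most $2^{n/2-1}/(n-2)$, whatever the rule. This improves the bound $n^{n/2}$. For infinitely many $n$ it is attained within a factor of $n/4$ (Theorem 2).
- On general instances the worst denominator of Barahona's algorithm, over all ways of breaking ties, is $n^{\Theta(n)}$ (Theorem 3). A polynomial oblivious rule lowers this to $2^{O(n)}$ (Theorem 4). Thus the best guarantee for an oblivious rule is $2^{\Theta(n)}$.
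- There are dense graphs with $|T|=4$, and capacities of polynomially many bits, where an optimal packing has four $T$-joins but every rule, oblivious or not, uses at least $m-n$ (Theorem 6).

The closest earlier work to the last item that we know concerns other packing problems. Dufossé, Kaya, Panagiotas & Uçar [5] showed that all greedy decompositions of a doubly stochastic matrix can miss the minimum number of terms. Cáceres et al. [4] proved a large gap for the heaviest path rule in flow decomposition.

Section 2 recalls Barahona's algorithm. Section 3 contains the main construction, and Section 4 bounds the denominators from above. The improved rule is in Section 5. In Section 6 we give examples that apply to every rule.

## 2. Barahona's algorithm

We assume $\lambda(c)>0$. A $T$-join $U$ meets a $T$-cut $\delta(S)$ in an odd number of edges, and we define its *height* on this cut as
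$$h(U,S)=\tfrac12\big(|U\cap\delta(S)|-1\big).$$
Let $\mu(U)=\min_{e\in U}c(e)$. Let $\alpha_U$ be the largest $\alpha\in[0,\mu(U)]$ with $\lambda(c-\alpha x^U)=\lambda(c)-\alpha$. Then

$$\alpha_U=\min\Big\{\mu(U),\ \min_{S:\,h(U,S)>0}\frac{c(\delta(S))-\lambda(c)}{2h(U,S)}\Big\}.\tag{2}$$

We call $U$ *admissible* if $\alpha_U>0$. This means that its edges have positive capacity and that it has height $0$ on every minimum $T$-cut. Any $T$-join with positive weight in an optimal packing is admissible. Deleting a cycle from a $T$-join preserves admissibility, and the minimal $T$-joins are those that are forests.

A *run* is an execution of the following procedure. A *rule* specifies the selection in Step 1.

**Greedy packing**

Step 1. Select an admissible $T$-join $U$ and give it the weight $\alpha_U$.

Step 2. Set $c\leftarrow c-\alpha_Ux^U$. If $\lambda(c)>0$, return to Step 1.

The *denominator* of a run is the least common denominator of its weights.

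A minimum $T$-cut remains minimum during a run, so the family of admissible $T$-joins can only shrink. Let $\delta(S_0)$ be an initial minimum $T$-cut. By (2), each iteration yields an equation $x(e)=0$ or $x(\delta(S))=x(\delta(S_0))$ that fails for the selected $T$-join and holds for all later ones. Hence the selected vectors are linearly independent, and there are at most $m$ iterations.

Two sets $A,B$, and their cuts, *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are all nonempty. We use the following result of [3, Section 3].

**Lemma 1.** *Let $\Phi$ be a family of pairwise noncrossing minimum $T$-cuts. Let $U$ be a $T$-join with $\mu(U)>0$ that has height $0$ on $\Phi$ but is not admissible. Then $U$ has positive height on a minimum $T$-cut that crosses no member of $\Phi$.* □

Such a cut, and the number $\alpha_U$, can be computed in polynomial time [3].

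A noncrossing family $\Phi$ decomposes $G$ into *pieces*. At first $G$ is the only piece. To insert a cut that divides the nodes of a piece $P$ into shores $A$ and $B$, we replace $P$ by two graphs, one with $A$ contracted and one with $B$ contracted. Contracted nodes are called *tight*, even when the contracted set is a singleton. The other nodes are *free*. Each node of $G$ is free in exactly one piece. It is a standard fact that a cut crossing no member of $\Phi$ is a cut of some piece.

The algorithm of [3] maintains such a family $\Phi$. It builds $U$ piece by piece, using as few edges as possible subject to having degree one at tight nodes. If $U$ is not admissible, the iteration only enlarges $\Phi$, and we do not count it as part of the run.

## 3. Forcing large denominators

The first lemma turns a sequence of $T$-joins and cuts into capacities. Note that the capacities are chosen after the whole sequence is known.

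**Lemma 2.** *Let $q\ge2$ and $0\le N\le n$ be integers. Assume the following.*

(i) *The vector $b$ is positive on every edge and is the sum of the incidence vectors of $\lambda(b)\le n^2/2$ $T$-joins. Its minimum $T$-cuts are the distinct cuts $\delta(S_1),\dots,\delta(S_N)$ and a nonempty family $\mathcal C$ of other cuts.*

(ii) *The minimal $T$-joins $U_1,\dots,U_N,D_1,\dots,D_N$ have height $0$ on $\mathcal C$. Also $h(D_j,S_j)=1$, and $h(D_j,S_l)=0$ for $l\ne j$.*

(iii) *We have $h(U_j,S_l)=0$ for $l<j$. The number $q_j=h(U_j,S_j)$ belongs to $\{q,q^2,\dots\}$. For $j\ge2$, the number $h(U_{j-1},S_j)$ is relatively prime to $q$.*

*Then there are an integer vector $c^*$ with entries at most $n^4$, and numbers $y_j>0$ with denominator exactly $q_1\cdots q_j$, with the following properties. For all integers $t_1,\dots,t_N\ge0$, the capacities $c=c^*+\sum_j t_jx^{U_j}$ admit an integral optimal packing. A run can begin with $U_1,\dots,U_N$, and it gives $U_j$ the weight $t_j+y_j$. After $j$ iterations, $0\le j\le N$, all capacities are positive and the minimum $T$-cuts are exactly $\mathcal C\cup\{\delta(S_1),\dots,\delta(S_j)\}$.*

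**Proof.** For $j=1,\dots,N$ in turn, let $y_j$ be the unique number in $(0,1/q_j]$ for which
$$s_j=q_jy_j+\sum_{i<j}h(U_i,S_j)\,y_i=\sum_{i=1}^N h(U_i,S_j)\,y_i\tag{3}$$
is an integer. Put $Q_j=q_1\cdots q_j$ and $p_j=Q_jy_j$. Then $p_1=1$, and for $j\ge2$,
$$p_j=Q_{j-1}s_j-\sum_{i<j}h(U_i,S_j)\frac{Q_{j-1}}{Q_i}\,p_i\equiv-h(U_{j-1},S_j)\,p_{j-1}\pmod q.$$
By induction $p_j$ is an integer relatively prime to $q$. Thus $y_j$ has denominator exactly $Q_j$.

Define
$$c^*=n^2b+\sum_j s_jx^{D_j}.$$
The heights of a forest are at most $n/2$, and $y_i\le1/2$. So $0<s_j\le n^2/4$, and the entries of $c^*$ are at most $n^4/2+n^3/4\le n^4$.

For $0\le j\le N$ put
$$c_j=c^*+\sum_{i>j}t_ix^{U_i}-\sum_{i\le j}y_ix^{U_i}.$$
Every entry of $c_j$ is at least $n^2-N/2>0$. Expanding $b$ and $c^*$ expresses $c_j$ as a linear combination of $T$-joins. Let $\lambda_j$ be the sum of its coefficients, and let $\sigma_j(S)$ be the same combination of the heights on $\delta(S)$. Then $c_j(\delta(S))=\lambda_j+2\sigma_j(S)$. There are three kinds of $T$-cuts.

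1. On the cuts of $\mathcal C$ we have $\sigma_j=0$.
2. By (3), $\sigma_j(S_l)=\sum_{i>j}(t_i+y_i)\,h(U_i,S_l)$. This is zero for $l\le j$ and positive for $l>j$.
3. Any other $T$-cut is not minimum for $b$, so $\sigma_j\ge n^2-Nn/4>0$ on it.

Hence $\lambda(c_j)=\lambda_j$, and the minimum $T$-cuts are as stated. For $j=0$ the coefficients are nonnegative integers, so they form an integral optimal packing for $c=c_0$.

Finally, $c_j=c_{j-1}-(t_j+y_j)x^{U_j}$ and $\lambda_j=\lambda_{j-1}-(t_j+y_j)$. No larger weight is possible, because $U_j$ has positive height on the minimum $T$-cut $\delta(S_j)$ of $c_j$. □

Next we obtain $b$ and the $D_j$ for a chain of cuts in a complete graph. Let $G=K_n$ and $T=V=\{1,\dots,n\}$, where $n=2w+2\ge4$. Put $L_i=\{1,\dots,2i+1\}$ for $0\le i\le w$.

**Lemma 3.** (a) *Let $h_0,\dots,h_w$ be nonnegative integers with $h_0=h_w=0$ and $|h_i-h_{i-1}|\le1$. Then some perfect matching has height $h_i$ on $\delta(L_i)$ for every $i$.*

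(b) *For every $I\subseteq\{1,\dots,w-1\}$ there is a sum $b$ of at most $m$ perfect matchings that is positive on every edge, and whose minimum $T$-cuts are exactly the cuts $\delta(v)$, $v\in V$, and $\delta(L_i)$, $i\in I$.*

**Proof.** (a) We scan the sets $L_i$, leaving $2h_i+1$ nodes of $L_i$ unmatched. When the two nodes of $L_i\setminus L_{i-1}$ arrive, we form $1+h_{i-1}-h_i\in\{0,1,2\}$ pairs of unmatched nodes, each pair containing a new node. At the end we match the remaining node with node $n$.

(b) Let $\mathcal M$ be the set of perfect matchings with height $0$ on $\delta(L_i)$ for all $i\in I$. The pieces defined by these cuts form a sequence in which consecutive pieces share a cut. Each piece has an even number of nodes, and these are pairwise adjacent. So every edge of a piece lies in a perfect matching of that piece. It follows that any perfect matching of a piece extends, one piece at a time, to a member of $\mathcal M$. In particular $\mathcal M$ covers all edges.

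Let $b$ be the sum of a maximal linearly independent subset of $\mathcal M$. Then $b$ is positive, and the listed cuts are minimum. Let $\delta(S)$ be any minimum $T$-cut of $b$. The equation $x(\delta(S))=x(\delta(1))$ holds for each summand of $b$, and hence for all of $\mathcal M$.

Suppose that $S$ crosses some $L_i$ with $i\in I$. After complementing $S$ if needed, $S\cap L_i$ and $S\cup L_i$ are odd. The edges between $S\setminus L_i$ and $L_i\setminus S$ have positive capacity, so
$$b(\delta(S\cap L_i))+b(\delta(S\cup L_i))<2\lambda(b),$$
a contradiction. Thus $\delta(S)$ is a cut of a piece. If both shores had at least three nodes in this piece, some member of $\mathcal M$ would contain three edges of the cut. So one shore is a single node of the piece, and $\delta(S)$ is one of the listed cuts. □

**Theorem 1.** *Let $q\ge2$ be an integer, let $n$ be even, and assume that $N=\lfloor (n-1)/(2q)\rfloor-3\ge1$.*

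(a) *For every oblivious rule there is a regular instance on $K_n$, with integer capacities at most $n^4$ and with an integral optimal packing, on which the $j$-th weight of the run has denominator exactly $q^j$ for $j=1,\dots,N$.*

(b) *The same holds, with capacities at most $2^Nn^4$, for each of the three rules that select an admissible $U$ maximizing $\alpha_U$, $\mu(U)$ or $c(U)$.*

For $q=3$ this gives a denominator of at least $3^{n/6-4}$.

**Proof.** (a) Let $\mathcal C=\{\delta(v):v\in V\}$. We construct perfect matchings $U_j$ and a chain $S_1\subset\dots\subset S_N$ with $|S_j|=2qj+1$, satisfying condition (iii) of Lemma 2 with $q_j=q$. After renumbering the nodes, Lemma 3 supplies conditions (i) and (ii) for any such chain.

Suppose that the first $j-1$ terms have been constructed. Let $U_j$ be the selection of the rule at iteration $j$ after the following history: at each iteration $i\le j$, the support is $E$ and the minimum $T$-cuts are $\mathcal C\cup\{\delta(S_1),\dots,\delta(S_{i-1})\}$. This history occurs for some capacities, by Lemma 2 applied to the first $j-1$ terms. So $U_j$ is well defined, and it is a perfect matching with height $0$ on $\delta(S_1),\dots,\delta(S_{j-1})$.

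For $j=1$, let $S_1$ contain one end of each of $2q+1$ edges of $U_1$.

For $j\ge2$, let $Z$ be the set of outer ends of the $2q+1$ edges of $U_{j-1}\cap\delta(S_{j-1})$. Let $z$ be the outer end of the only edge of $U_j\cap\delta(S_{j-1})$. Pick a node of $Z\setminus\{z\}$. Then pick $2q-1$ more nodes outside $S_{j-1}\cup Z\cup\{z\}$, one at a time, so that no two picked nodes are joined by an edge of $U_{j-1}\cup U_j$. This is possible: at each choice at most $(2q+2)+3(2q-1)=8q-1$ nodes of $V\setminus S_{j-1}$ are excluded, while $|V\setminus S_{j-1}|\ge 8q$ because $j\le N$. Add the $2q$ picked nodes to $S_{j-1}$ to obtain $S_j$.

The matching $U_j$ keeps its one edge in the cut and gains $2q$ edges. The matching $U_{j-1}$ loses one of its $2q+1$ edges and gains $2q-1$. Therefore
$$h(U_j,S_j)=q,\qquad h(U_{j-1},S_j)=2q-1,$$
and (iii) holds.

Now apply Lemma 2 to the whole sequence, with all $t_j=0$. By induction on $j$, the rule sees the history described above and selects $U_j$.

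(b) Take any sequence constructed in (a), and put $t_j=2^{N-j}n^4$. Suppose that $U_1,\dots,U_{j-1}$ have been selected. Every edge outside $U_j$ then has capacity at most $n^4+\sum_{i>j}t_i=t_j$, whereas $\mu(U_j)\ge\alpha_{U_j}>t_j$. All admissible $T$-joins are perfect matchings. Hence $U_j$ is the unique maximizer of each of the three quantities. □

Part (a) applies to the algorithms of [3] and [14], provided that they break ties and choose shores deterministically, without using the capacities. Indeed, in the first $N$ iterations both select a perfect matching determined by the cuts recorded so far. This matching is admissible, and $\delta(S_j)$ is the only new cut that can be recorded.

The theorem also has a geometric consequence. Order the perfect matchings of $K_n$ and always select the first admissible one. This rule is oblivious, and each of its runs on a regular instance spans a simplex of the *pulling triangulation* defined by the order. The vector $c$ of Theorem 1 lies in the lattice generated by the perfect matchings. So, for $q$, $n$ and $N$ as in the theorem, *every pulling triangulation of the perfect matching polytope of $K_n$ has a simplex whose normalized volume, with respect to this lattice, is a multiple of $q^N$*. In contrast, every pulling triangulation of the Birkhoff polytope is unimodular [13].

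## 4. Bounding the denominators

We begin with a numerical lemma.

**Lemma 4.** *Start with a positive integer $w$, and repeatedly split one of the current numbers into two positive integers. There are at most $w-1$ splittings, and the product of their smaller parts is at most $2^{w-1}/w$. Equality holds if $w$ is a power of two and all numbers are halved until they equal $1$.*

**Proof.** The first claim is clear, and the empty product is $1\le2^{w-1}/w$. Let the first splitting be $w=w_1+w_2$ with $w_1\le w_2$. By induction the product is at most
$$w_1\cdot\frac{2^{w_1-1}}{w_1}\cdot\frac{2^{w_2-1}}{w_2}=\frac{2^{w-2}}{w_2}\le\frac{2^{w-1}}{w}.$$
For repeated halving we have equality throughout. □

Consider a run on integer capacities. Call an iteration a *cut step* if $\alpha_U<\mu(U)$. Since $\mu(U)\le\lambda(c)$, a cut step is never the last iteration.

For the analysis we keep a noncrossing family $\Phi$, initially empty. After a cut step, Lemma 1 applied to the new capacities gives a minimum $T$-cut $\delta(S)$ that crosses no member of $\Phi$ and has $h(U,S)>0$. We add it to $\Phi$. In terms of the old capacities,
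$$\alpha_U=\frac{c(\delta(S))-\lambda(c)}{2h(U,S)}.\tag{4}$$
So a common denominator of the capacities and the weights needs to be multiplied only by $2h(U,S)$. In the other iterations the weight equals the capacity of an edge, and no factor is needed.

**Theorem 2.** *On a regular instance with integer capacities and $n\ge4$, every run has denominator at most $2^{n/2-1}/(n-2)$. If $n\ge18$ and $n-2$ is a power of two, then some run on a regular instance with integer capacities at most $n^4$ has denominator at least $2^{n/2+1}/(n-2)^2$.*

**Proof.** The instance stays regular during the run. If $Dc$ is integral and $|S|$ is odd, then
$$D\big(c(\delta(S))-\lambda(c)\big)=(|S|-1)D\lambda(c)-2Dc(E[S])$$
is even, where $E[S]$ is the set of edges inside $S$. So in (4) the factor $h(U,S)$ is enough.

Give a piece with $p$ nodes the number $p/2-1$. Suppose that a cut step divides this piece into shores of sizes $a\le a'$, both necessarily odd. Since $U$ induces a perfect matching of the piece, $1\le h(U,S)\le(a-1)/2$. The number of the piece is split into $(a-1)/2$ and $(a'-1)/2$. Lemma 4 with $w=n/2-1$ gives the upper bound.

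For the lower bound we use the sets $L_i$ of Lemma 3, where now $w\ge8$ is a power of two. List the intervals of lengths $w/2,w/4,\dots,4$ obtained by repeatedly halving $[0,w]$. Order them by decreasing length, and from left to right within each length. Consecutive intervals in this list have disjoint interiors. Let the $j$-th interval have midpoint $i_j$ and length $2q_j$, and put $S_j=L_{i_j}$. Let $\mathcal C$ consist of the cuts $\delta(v)$ and $\delta(L_{w/2})$.

By Lemma 3(a) there is a perfect matching $U_j$ whose height on $\delta(L_i)$ is $q_j-|i-i_j|$ inside the $j$-th interval, $1$ at $i=i_{j+1}$ if there is a next interval, and $0$ elsewhere. Neither $w/2$ nor an earlier midpoint lies in the interior of the $j$-th interval. So Lemma 2 applies with $q=2$, with $b$ and the $D_j$ given by Lemma 3. By Lemma 4,
$$\prod_j q_j=\Big(\frac{2^{w/2-1}}{w/2}\Big)^2=\frac{2^{n/2+1}}{(n-2)^2}.\qquad\square$$

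In a general instance a $T$-join can have large degrees. Let $d_U$ be the vector of its degrees. At the $j$-th cut step, let $A_j$ be a smaller shore of the new cut within its piece, and put $a_j=|A_j|$. Let $\Delta_j$ be the largest degree that the selected $T$-join has, in this piece, at a node of $A_j$.

**Lemma 5.** *A run on integer capacities that selects minimal $T$-joins has at most $2n$ cut steps, and its denominator is at most*
$$16^n\prod_j\frac{\Delta_j}{a_j}.$$
*Moreover, if at some moment $v$ is free in a piece with $p$ nodes, then $d_J(v)\le p-1$ for every minimal admissible $T$-join $J$.*

**Proof.** For $n=2$ there are no cut steps, so let $n\ge3$. If $a_j=1$, then the node of $A_j$ is free. Afterwards it lies in a piece with two nodes, which is never divided again. This happens at most $n$ times.

Give a piece with $p$ nodes the number $p-2$. A step with $a_j=1$ leaves the positive numbers unchanged. Any other cut step splits one of them, with smaller part $a_j-1\ge a_j/2$. By Lemma 4 there are at most $n-3$ such steps, and $\prod a_j\le4^n$.

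The selected $T$-join has at most $a_j\Delta_j$ edges in the new cut. By (4), the denominator is at most $\prod a_j\Delta_j\le16^n\prod(\Delta_j/a_j)$.

For the last claim, $J$ has no parallel edges, and it has one edge at each tight node. So it has at most one edge between $v$ and any other node of the piece. □

**Theorem 3.** *On integer capacities, every run that selects minimal $T$-joins has denominator at most $(16n)^n$. For even $n$ there are instances with integer capacities at most $n^4$, and with an integral optimal packing, on which Barahona's algorithm, with suitable tie-breaking, has denominator at least $n^{(1/2-o(1))n}$.*

**Proof.** Let $\pi(v)+1$ be the number of nodes of the piece in which $v$ is free. The numbers $\pi(v)$ lie between $1$ and $n$, and never increase. If $\Delta_j>1$, this degree is attained at a free node $v\in A_j$. By Lemma 5, $\pi(v)\ge\Delta_j$ before the step, and $\pi(v)=a_j$ after it. So in all cases the step divides $\prod_v\pi(v)$ by at least $\Delta_j/a_j$. Hence $\prod(\Delta_j/a_j)\le n^n$, and the upper bound follows.

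For the lower bound put $q=\lceil n/\ln n\rceil$, $N=n/2-q-2$ and $k=N+2q+3$. Take the complete bipartite graph with sides $\{v_1,\dots,v_{N+1}\}$ and $Z$, where $|Z|=k$, and let $T=V$. For any nonnegative integers $h_1,\dots,h_{N+1}$ with sum $q+1$, there is a $T$-join made of disjoint stars in which $v_i$ is a center of degree $2h_i+1$. We specify only the nonzero $h_i$. Let $U_j$ have $h_j=q$ and $h_{j+1}=1$. Let $D_j$ have $h_j=1$ and $h_{N+1}=q$.

Take a $T$-join with $h_{N+1}=q+1$, and let $b$ be the sum of its images under the $k$ cyclic shifts of $Z$. As a multigraph, $b$ is $K_{k,k}$ with $2q+3$ nodes of one side identified. A cut of $K_{k,k}$ with at least two nodes on each shore has more than $k$ edges. So the minimum $T$-cuts of $b$ are $\delta(v_1),\dots,\delta(v_N)$ and the members of $\mathcal C=\{\delta(z):z\in Z\}$. Lemma 2, with $S_j=\{v_j\}$ and $t_j=0$, gives a run with denominator at least $q^N=n^{(1/2-o(1))n}$.

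Each $U_j$ has $k$ edges. No $T$-join has fewer, because $Z$ is a stable subset of $T$. Also $U_j$ has degree one at $v_1,\dots,v_{j-1}$, which define the only cuts recorded before iteration $j$. Thus $U_j$ is a possible selection in [3]. □

## 5. Finding a balanced T-join

The example of Theorem 3 suggests spreading the degrees evenly. We first balance an average of $T$-joins by means of a logarithmic potential, and then round the average. The rounding adapts the exchange argument for evenly equitable edge-colorings, see Hilton [8].

**Lemma 6.** *Let $J_1,\dots,J_L$ be minimal admissible $T$-joins with average degree vector $x$. One can find a minimal admissible $T$-join $U$ with $d_U(v)\le x_v+2$ for all $v$, in time polynomial in $n$ and $L$, without using the capacities.*

**Proof.** Suppose that two members $J,J'$ of the list have degrees differing by at least $4$ at some node. The set $J\mathbin\triangle J'$ has even degrees. At every node, pair as many edges of $J\setminus J'$ as possible with edges of $J'\setminus J$. Divide the remaining edges at the node into groups of four and at most one pair. Split the node into one copy for each pair or group.

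The resulting graph has degrees $2$ and $4$. Discard the components that are cycles, and suppress the nodes of degree $2$. By Petersen's theorem [10], every $4$-regular multigraph, loops allowed, has a $2$-factor. We obtain a set $C\subseteq J\mathbin\triangle J'$ that contains two edges of each group of four, and both or neither of the edges of each pair.

Replace $J,J'$ by the $T$-joins $J\mathbin\triangle C$ and $J'\mathbin\triangle C$. The sum of the two incidence vectors is unchanged. Each new $T$-join meets every $T$-cut, so both are admissible. At every node their degrees differ by $0$ or $2$, and by no more than before. Thus $x$ is unchanged and $\sum_i\sum_v d_{J_i}(v)^2$ decreases.

This sum is initially at most $4n^2L$, which bounds the number of exchanges. At the end, the degrees of any two members differ by at most $2$ at each node. Take any member and delete cycles from it until it is a forest. □

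We also need to find an admissible $T$-join of minimum cost, for positive edge costs. We break ties lexicographically, so that the answer is unique. Starting with $\Phi=\emptyset$, find a $T$-join $J$ in the support of $c$ that minimizes first the total number of intersections with the cuts of $\Phi$, and then the cost. This is a minimum weight $T$-join problem [6]. Since admissible $T$-joins exist, $J$ has height $0$ on $\Phi$. If $J$ is not admissible, enlarge $\Phi$ by Lemma 1 and repeat. After $O(n)$ rounds we have the answer. It is a minimal $T$-join, and it depends only on the costs and on the family of admissible $T$-joins.

The rule is given below. All ties are broken by fixed orders.

**Find a balanced $T$-join**

Step 0. Set $L\leftarrow2n^2$. Let $J_1,\dots,J_L$ be copies of an admissible $T$-join of minimum cardinality.

Step 1. Set $x\leftarrow\frac1L\sum_i d_{J_i}$, and $g_v\leftarrow1-1/(x_v+2)$ for all $v$. Find an admissible $T$-join $J$ that minimizes $g\cdot d_J$, using the cost $g_u+g_v$ for each edge $uv$.

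Step 2. If $g\cdot d_J<g\cdot x-1$, replace a member $J_i$ with largest $g\cdot d_{J_i}$ by $J$, and return to Step 1.

Step 3. Return the $T$-join $U$ given by Lemma 6.

**Theorem 4.** *This rule is oblivious. On integer capacities it gives an optimal packing in polynomial time, with denominator at most $2^{16n}$.*

**Proof.** The selection depends only on the family of admissible $T$-joins, so the rule is oblivious. Define
$$\Psi(x)=\sum_v\big(x_v-\ln(x_v+2)\big).$$
Its gradient is $g$. Every vector $x$ in the procedure is nonnegative and has sum at most $2n$. Hence
$$\Psi(0)\le\Psi(x)\le\Psi(0)+2n.\tag{5}$$

In a replacement we have $g\cdot(d_J-d_{J_i})<-1$ and $\|d_J-d_{J_i}\|^2\le8n^2$. Each term of $\Psi$ has second derivative at most $1/4$. So $\Psi$ decreases by at least $1/L-n^2/L^2=1/(2L)$, and there are at most $8n^3$ replacements. A run has at most $m$ iterations, and its numbers have polynomial size by Theorem 3. Thus the running time is polynomial.

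Let $x$ be the final vector of the procedure at the $j$-th cut step. Let $x'$ be the final vector at the next cut step or, if there is none, at the next iteration. The vector $x'$ is an average over $T$-joins that were already admissible at the $j$-th cut step. So the stopping test of Step 2 gives $g\cdot(x'-x)\ge-1$. With $\rho_v=(x'_v+2)/(x_v+2)$ we have the identity
$$\Psi(x')-\Psi(x)=g\cdot(x'-x)+\sum_v(\rho_v-1-\ln\rho_v),\tag{6}$$
and each term of the sum is nonnegative.

Suppose that $\Delta_j>1$, and let $v\in A_j$ be a free node of this degree. Then $x_v+2\ge\Delta_j$ by Lemma 6, and $x'_v\le a_j$ by Lemma 5. Thus $\rho_v\le3a_j/\Delta_j$. Keeping only the term of $v$ in (6), we get
$$\ln(\Delta_j/a_j)\le\Psi(x')-\Psi(x)+2+\ln3.$$
This also holds when $\Delta_j=1$, since the right side is positive by (6).

We add these inequalities over the at most $2n$ cut steps. The differences of $\Psi$ telescope, so (5) gives
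$$\sum_j\ln(\Delta_j/a_j)\le(6+2\ln3)\,n.$$
By Lemma 5 the denominator is at most $(144e^6)^n<2^{16n}$. □

## 6. Examples for every rule

Here the rule may use the capacities in any way. Let $k\ge3$ be odd. Let $H_k$ be the complete bipartite graph with sides $\{u,v\}$ and $\{z_1,\dots,z_k\}$, with $T=\{u,z_1,\dots,z_k\}$. The case $k=3$ gives the well known clutter $Q_6$, see [11].

A $T$-join of $H_k$ attaches an odd set of the $z_i$ to $u$ and the others to $v$. Partition the $z_i$ into three odd sets. These sets and their union give four $T$-joins that cover every edge exactly twice. So if all capacities equal $2K$, then $\lambda=4K$, and these four $T$-joins with weight $K$ form an optimal packing.

**Theorem 5.** *On $H_{2q+1}$ with all capacities $2$, every run consists of one $T$-join of weight $2-1/q$, followed by $2q+1$ $T$-joins of weight $1/q$.*

**Proof.** Let $U$ be the first $T$-join. A $T$-cut that does not separate $u$ from $v$ is a disjoint union of cuts $\delta(z_i)$, and it imposes only $\alpha_U\le4$. Every other $T$-cut has $2q+1$ edges. The set $U$ is itself such a cut, with shore $\{u\}\cup\{z_i:z_iv\in U\}$. By (2),
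$$\alpha_U=\frac{2(2q+1)-4}{2q}=2-\frac1q.$$
After this iteration $U$ is a minimum $T$-cut, and each of its edges has capacity $1/q$. The rest of the run must saturate these edges. Every later $T$-join contains exactly one of them, and is determined by it. Since no $T$-join is selected twice, the result follows. □

In $H_3$ the weight $\alpha_U$ is limited only by a cut between $u$ and $v$. We now add a network of small capacity between these nodes. An optimal packing does not need this network, but every run is forced to saturate it.

**Theorem 6.** *For every $\ell\ge1$ there is a simple graph with $n=2\ell+5$, $m=\ell^2+2\ell+6$ and $|T|=4$, with integer capacities of $O(m^2\log m)$ bits, such that four $T$-joins form an integral optimal packing and every run uses at least $m-n$ $T$-joins.*

**Proof.** Add to $H_3$ two sets $X,Y$ of $\ell$ nodes each, all outside $T$. Put $M=\ell^2$ and $B=M!+1$. Add all $M$ edges between $X$ and $Y$, with capacities $B,B^2,\dots,B^M$, and call them *middle* edges. Join $u$ to all of $X$, and $v$ to all of $Y$, by *outer* edges of capacity $B^{M+1}$. Let $\gamma$ be the total capacity of the new edges. Give the six edges of $H_3$ capacity $2K$, where $K=3\gamma$. The cut $\delta(z_1)$ has capacity $4K$, so the four $T$-joins above are still optimal.

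Consider any run. The $T$-joins that contain a new edge have total weight at most $\gamma$. So there is a first iteration whose $T$-join $U$ lies in $H_3$. At that moment $\mu(U)\ge2K-\gamma$ and $\lambda\ge4K-\gamma$. The $T$-cut with shore $\{u\}\cup\{z_i:z_iv\in U\}$ contains $U$ and has capacity at most $6K+\gamma$. By (2),
$$\alpha_U\le K+\gamma<\mu(U).$$
Hence after this iteration $\lambda>0$, and some minimum $T$-cut $\delta(S)$ contains all three edges of $U$.

This cut separates $u$ from $v$. Otherwise it would contain the three disjoint $T$-cuts $\delta(z_i)$, and it would not be minimum. The final packing saturates every edge of $\delta(S)$. It saturates no outer edge, because every $T$-join with an outer edge also has a middle edge, and the middle edges have total capacity less than $B^{M+1}$. So $X$ is on the shore of $u$, and $Y$ is on the shore of $v$. Therefore all middle edges are saturated.

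Restrict the incidence vectors of the run to the middle edges. Their span contains $(B,\dots,B^M)$. If their rank were less than $M$, Cramer's rule would give a nonzero integer vector $r$ orthogonal to all of them, with $|r_i|\le M!=B-1$. But $\sum r_iB^i\ne0$, since the last nonzero term exceeds the sum of the others in absolute value. So at least $M$ $T$-joins of the run contain a middle edge. Together with $U$, this gives $M+1=m-n$ $T$-joins. □

## 7. Final remarks

All our examples have integral optimal packings. Thus they limit the greedy method, and give no evidence against Seymour's conjecture. Theorem 5 with $q=3$ shows that no selection rule can make this method always return a quarter-integral packing, or even a dyadic one.

For oblivious rules, Theorems 1 and 4 determine the best possible denominator up to the base of the exponential. For unrestricted rules we have proved only the linear lower bound of Theorem 5. We do not know whether every instance with integer capacities has some run whose denominator is polynomial in $n$.
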